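\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eqdef}{\stackrel{\mathrm{def.}}{=}}

\title{What NEWMA never forgets: exact recall and exponential forgetting in recursive averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
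The NEWMA change-point detector keeps two exponentially weighted averages of features, and no raw sample. We ask what one snapshot of these averages reveals about old samples. In this paper, we give the answer for every distribution of the samples, every bounded feature map and almost all forgetting factors. There is a subspace $V^\star$ such that the features of \emph{all} past samples can be recovered exactly modulo $V^\star$, together with their dates, while everything else about an old sample is forgotten exponentially fast in total variation. This subspace minimizes an entropy penalized by dimension, computed from the law of a single sample, and the minimum is exactly the information leaked per sample. For random features on a finite alphabet we identify $V^\star$ explicitly: when the entropy of the source is below a threshold, every occurrence of a rare symbol is remembered forever.
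\end{abstract}

\section{Introduction}

A device that monitors a sensitive data stream should retain as little of it as possible. This is one of the motivations for NEWMA, the online change-point detector of Keriven, Garreau and Poli~\cite{KGP}. Given a feature map $\Psi$ and two forgetting factors $\lambda<\Lambda$, it updates
\[
\mathbf z_t=(1-\Lambda)\mathbf z_{t-1}+\Lambda\Psi(x_t),\qquad
\mathbf z'_t=(1-\lambda)\mathbf z'_{t-1}+\lambda\Psi(x_t),
\]
and raises an alarm when $\norm{\mathbf z_t-\mathbf z_t'}$ is large. Since no sample is stored, the method is presented in~\cite{KGP} as more private than a sliding window.

However, a sliding window erases a sample when it leaves the window, whereas a recursive average only makes its weight small. In this paper, we ask: \textbf{does a forgetting factor make NEWMA forget?}

\subsection{Framework: one snapshot of the state}

Let $(x_s)_{s\in\ZZ}$ be i.i.d.\ samples with distribution $\pi$ on $\RR^d$, and let $\Psi:\RR^d\to\RR^m$ be measurable, with $\norm{\Psi(x)}\le M$ almost surely. A complex feature counts as two real ones. We allow any number of distinct forgetting factors $\lambda_1,\dots,\lambda_k\in(0,1)$, and set $\rho_i=1-\lambda_i$. The \emph{state} in the stationary regime is
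\[
Z_t\eqdef(\mathbf z_t^{(1)},\dots,\mathbf z_t^{(k)}),\qquad
\mathbf z_t^{(i)}=\lambda_i\sum_{j\ge0}\rho_i^{\,j}\,\Psi(x_{t-j}).
\]
Thus $k=1$ is the classical EWMA, and $k=2$ is NEWMA. An observer who knows $\pi$, $\Psi$ and the $\lambda_i$ reads $Z_t$ at a single time $t$. The forgetting factors will enter our formulas only through the \emph{forgetting rate}
\[
\chi\eqdef\sum_{i=1}^k\log\frac1{1-\lambda_i},
\]
which is close to $\Lambda+\lambda$ for NEWMA with small factors. Logarithms are natural, $I$ is mutual information, and $H$ is Shannon entropy, with $H=+\infty$ for a law that is not discrete.

\subsection{Contributions and outline of the paper}

In Sec.~\ref{sec:main}, we show that each sample splits into a part that the state remembers forever and a part that it forgets exponentially fast. The split and the exact leakage are given by one minimization over the subspaces of $\RR^m$. In Sec.~\ref{sec:features}, we solve this minimization for histograms and random features on a finite alphabet. Besides total recall and total forgetting, we find a third regime, in which the frequent symbols are confused with one another and the rare ones are kept. All proofs are in the appendices.

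\section{Related Work}

Reading the internal state of a streaming algorithm is the intrusion considered in pan-privacy~\cite{DNPRY}, and averages of random features can be made differentially private by adding noise~\cite{Chat}. We study the noiseless state that NEWMA maintains. The memory of linear recursions has been analyzed for linear read-outs~\cite{FOB}, and the loss of content in moving averages has been examined experimentally~\cite{Singh}. In the opposite direction, it is classical that an autoregression with Bernoulli inputs and coefficient at most $1/2$ determines its past~\cite{And}. The argument there is that different inputs lead to essentially disjoint sets of states, which fails in general when the $\rho_i$ are close to $1$.

The closest results come from fractal geometry. When $\Psi(x)$ takes finitely many values, the law of $Z_t$ is a self-affine measure, and $I(x_t;Z_t)$ is the projection entropy of Feng and Hu~\cite{FH}. For $k=m=1$, its dimension and absolute continuity for typical parameters were determined by Hochman~\cite{Hoc1} and Shmerkin~\cite{Shm2}, and a dimension formula is now known for all parameters~\cite{OAI,KK}. In higher dimension, Hochman~\cite{Hoc2} showed that dimension can also be lost along an invariant subspace. For $k=1$ every subspace is invariant, and his theorem does not say which one occurs. He notes that it gives no formula even for slight variants of the fat Sierpi\'nski gasket. For diagonal systems, Rapaport and Ren~\cite{RR} and Rapaport~\cite{Rap} give conditions under which the dimension takes its expected value. Absolute continuity for almost all parameters is known in certain regions~\cite{JP,Shm1,Sol1} and for systems with rotations~\cite{Sol2}.

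Compared with these works, we identify the subspace from the law of one sample, for any $k$ and $m$ and without assuming finite support. We also prove smoothness \emph{along this subspace}, conditionally on what is remembered, which is what forgetting requires. To our knowledge, the resulting alternative between recall and forgetting is new.

Several ideas in the proofs are borrowed. Prop.~\ref{prop:inverse} is a variant of Hochman's theorem~\cite{Hoc1,Hoc2}, which we prove because we need it for general laws and repeated eigenvalues. Our proof uses Gaussian smoothing of entropy, as in~\cite{BV}, and a group of translations, as in measure rigidity~\cite{KS}. Excluding parameters through sublevel sets of analytic functions follows~\cite{Hoc1}. Writing a measure as the convolution of one of full dimension and one with Fourier decay is due to Shmerkin~\cite{Shm2}, and was applied to random measures in~\cite{SSS}. The Fourier decay itself comes from a theorem of Solomyak~\cite{Sol1}.

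\section{Recall and forgetting}\label{sec:main}

In this section we define the subspace that governs the memory of the state, and state our two main theorems.

\subsection{Labels and their cost}

For a linear subspace $V\subset\RR^m$, let $\Psi_V(x)$ be the orthogonal projection of $\Psi(x)$ onto $V^\perp$. We call it the \emph{$V$-label} of $x$: it is the feature vector modulo $V$. For $x\sim\pi$, define
\begin{equation}\label{eq:Phi}
\Phi(V)\eqdef H(\Psi_V(x))+\chi\dim V,\qquad
H_r\eqdef\min_{\dim V=r}H(\Psi_V(x)),\qquad
\Phi^\star\eqdef\min_{0\le r\le m}(H_r+\chi r).
\end{equation}
Intuitively, one can describe the state to the precision reached by the last $n$ samples by listing their labels, and then giving the components along $V$ directly. This costs about $n\Phi(V)$ nats. We say that $\chi$ is \emph{critical} if the last minimum in~\eqref{eq:Phi} is attained by two values of $r$.

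\begin{proposition}[\textbf{The optimal subspace}]\label{prop:unique}
The minimum defining $H_r$ is attained, and at most $m$ values of $\chi$ are critical. For all other values, $\Phi$ has a unique minimizer $V^\star$.
\end{proposition}

\subsection{What is remembered}

\begin{theorem}[\textbf{Exact leakage and recall}]\label{thm:recall}
There is a set $\cE\subset(0,1)$ of Hausdorff dimension zero, depending only on the law of $\Psi(x)$, with the following property. Assume that no $\lambda_i$ belongs to $\cE$, and let $V$ minimize $\Phi$.
\begin{enumerate}[label=(\roman*)]
\item For every $n\ge1$, we have $I(x_{t-n+1},\dots,x_t\,;Z_t)=n\,\Phi^\star$.
\item The whole sequence $(\Psi_V(x_s))_{s\le t}$ is almost surely a function of $Z_t$.
\item Fix $R>0$. For each $n$, let $\widetilde Z_n$ be any random vector whose $i$-th block is within $R\rho_i^{\,n}$ of $\mathbf z_t^{(i)}$, for all $i$. Then
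$H\big(\Psi_V(x_{t-n+1}),\dots,\Psi_V(x_t)\mid\widetilde Z_n\big)=o(n)$.
\end{enumerate}
\end{theorem}

Part (ii) needs the exact state. Part (iii) shows that the phenomenon persists at finite precision: $O(n)$ digits of the state leave a vanishing uncertainty per label about the last $n$ labels. It allows rounding errors, a run started at a finite time, and arbitrary changes of distribution before time $t-n$, provided the features stay bounded.

\begin{remark}
The exceptional set cannot be removed. For $k=m=1$, fair bits and $\rho_1=(\sqrt5-1)/2$, Garsia's theorem~\cite{Gar} gives $I(x_t;Z_t)<\chi=\Phi^\star$.
\end{remark}

\subsection{What is forgotten}

The next theorem says that the labels are all that survives.

\begin{theorem}[\textbf{Exponential forgetting}]\label{thm:forget}
Fix $\pi$ and $\Psi$. For Lebesgue-almost every $(\lambda_1,\dots,\lambda_k)$ and every $l\ge1$, there are $c,C>0$ such that the following holds. For every $n\geq 0$ and every tuple $\mathbf x=(x_{s_1},\dots,x_{s_l})$ with $s_1<\dots<s_l\le t-n$,
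\begin{equation}\label{eq:forget}
\EE\ \TV\Big(\Law(\mathbf x\mid Z_t),\ \Law\big(\mathbf x\mid\Psi_{V^\star}(x_{s_1}),\dots,\Psi_{V^\star}(x_{s_l})\big)\Big)\le Ce^{-cn}.
\end{equation}
Moreover, given all the $V^\star$-labels, $Z_t$ has a density on a translate of $(V^\star)^k$. It has a density on $\RR^{km}$ if and only if $H(\Psi_V(x))>\chi\,(m-\dim V)$ for every proper subspace $V$.
\end{theorem}

The leakage in Th.~\ref{thm:recall}(i) grows linearly in $n$ even when the labels are constant. In that case, \eqref{eq:forget} shows that it is spread over many samples, and says almost nothing about any fixed number of old ones.

Both theorems are proved in App.~\ref{app:main}. The main difficulty is that the subspace produced by the entropy method depends on the forgetting factors in an unknown way, so that one exceptional set must serve for all subspaces at once. We obtain it by studying determinants of differences of trajectories, which do not involve the subspace.

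\section{Choice of $\Psi$: random features and histograms}\label{sec:features}

\subsection{Continuous data}

If $\Psi(x)$ gives zero probability to every affine hyperplane, then $H_r=\infty$ for $r<m$. Hence $V^\star=\RR^m$, the leakage is $m\chi$ per sample, and old samples are entirely forgotten. This is almost surely the case for Gaussian random Fourier features when $\pi$ has a density. For any $\pi$, it can be enforced by adding to each $\Psi(x_s)$ an independent bounded noise with a density, however small. The constants in~\eqref{eq:forget} then depend on the noise.

\subsection{Finite alphabets}

Suppose now that $x$ takes values $a_1,\dots,a_N$, $N\ge2$, with probabilities $p_1\ge\dots\ge p_N>0$. We consider two kinds of features used in~\cite{KGP}.
\begin{itemize}
\item \emph{Histograms}: $m=N$ and $\Psi(a_i)=e_i$, the canonical basis.
\item \emph{Random features}: $\Psi(x)=m^{-1/2}(\phi_{\omega_j}(x))_{j=1}^m$, where the $\omega_j$ are i.i.d.\ with a density on a connected open set $\Omega$. We assume that the $N$ real functions $\omega\mapsto\phi_\omega(a_i)$ are analytic and linearly independent on $\Omega$.
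\end{itemize}
The second class contains the Fourier features $\sqrt2\cos(w^\top x+b)$ of~\cite{RaRe}, with Gaussian $w$ and uniform $b$. It also contains the optical features $|w^\top x|$ of~\cite{Saade}, with complex Gaussian $w$, if the $a_i$ are nonzero and pairwise non-proportional. Indeed, $\Omega$ is then the complement of $N$ complex hyperplanes, and each function fails to be smooth exactly on its own hyperplane. Set $\bar r\eqdef\min(m,N-1)$.

\begin{theorem}[\textbf{Finite alphabets}]\label{thm:finite}
For histograms, and almost surely for random features, the following holds.
\begin{enumerate}[label=(\roman*)]
\item We have $H_r=0$ for $r\ge\bar r$, and
\[
H_r=H(p_1+\dots+p_{r+1},\,p_{r+2},\dots,p_N)\qquad\text{for }r<\bar r .
\]
This value is attained by a label that merges the $r+1$ most frequent symbols and separates all the others.
\item The set $\cE$ of Th.~\ref{thm:recall} can be chosen to contain no rational number.
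\end{enumerate}
\end{theorem}

By (ii), recall holds for all forgetting factors that can be written in a computer. Table~\ref{tab} summarizes the three regimes.

\begin{table}[h]
\caption{\label{tab}What the state keeps forever, according to the minimizer $r$ of $H_r+\chi r$.}
\centering\small
\begin{tabular}{lll}
\textbf{MINIMIZER}&\textbf{LEAKAGE}&\textbf{KEPT FOREVER}\\\hline
$r=0$&$H(\pi)$&the whole stream\\
$0<r<\bar r$&$H_r+\chi r$&all occurrences of $a_{r+2},\dots,a_N$\\
$r=\bar r$&$\chi\bar r$&nothing
\end{tabular}
\end{table}

\begin{corollary}[\textbf{Rare symbols are never forgotten}]\label{cor}
In the setting of Th.~\ref{thm:finite}, assume that no $\lambda_i$ is in $\cE$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $H(\pi)<m\chi$ or $N\le m$. For every symbol with $H(p_i,1-p_i)<\chi$, the set $\{s\le t: x_s=a_i\}$ is almost surely a function of $Z_t$.
\item If $\pi$ is uniform, then $\Phi^\star=\min(\log N,\chi\bar r)$, and the whole past is a function of $Z_t$ if and only if $\log N\le\chi\bar r$.
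\end{enumerate}
\end{corollary}

To illustrate, take $\Lambda=0.02$, $\lambda=0.01$, and $m=278$ real random features, following the rule $m\approx\frac14(\Lambda+\lambda)^{-2}$ of~\cite{KGP}. Then $\chi\approx0.030253$. For any finite source with at most $12$ bits of entropy, the exact state determines every past occurrence of every symbol of probability at most $0.4\%$. For a uniform source, it determines the whole past exactly when $171\le N\le4493$. So a stream of random bytes is remembered in full, whereas random bits and random $16$-bit words are forgotten for almost all nearby forgetting factors.

\section{Conclusion and outlooks}

For almost all forgetting factors, the state of NEWMA keeps one label of each sample forever and loses the rest exponentially fast. Storing no raw data is therefore no guarantee of erasure, and on a finite alphabet the unusual symbols are the most exposed.

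Our results are information-theoretic. We give no efficient decoder and no rate in Th.~\ref{thm:recall}(iii), so they do not say how many samples can be extracted at a given machine precision. Forgetting is proved for almost all factors, but not for prescribed rational ones, because the Fourier estimate that we use holds only almost everywhere. These questions, and the case of dependent samples, remain open.

\appendix

\section{Proofs of theorems \ref{thm:recall} and \ref{thm:forget}}\label{app:main}

We first fix some notation. Let $A$ be a symmetric operator with eigenvalues in $(0,1)$ on a Euclidean space $E$ of dimension $D$. We use coordinates in an orthonormal eigenbasis. For an invariant subspace $S$, set $\chi(S)=-\log\det(A|_S)$. Let $G$ be a standard Gaussian vector independent of everything else, and let $h$ denote differential entropy. For a bounded random vector $U$, define
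\[
\cI_n(U)\eqdef I(U;U+A^nG)=h(U+A^nG)-h(A^nG),\qquad [U]_n\eqdef\lfloor A^{-n}U\rfloor .
\]
We call $[U]_n$ the \emph{cell} of $U$ at level $n$. We use the following facts.
\begin{enumerate}[label=(E\arabic*)]
\item $I(X;X+G\mid T)\le\frac12\EE\norm{X-f(T)}^2$ for every function $f$. This is the Gaussian channel bound.
\item $|\cI_n(U)-H([U]_n)|\le c_D$, a constant depending only on $D$. Indeed, with $X=A^{-n}U$, (E1) gives $I(X;X+G)\le H(\lfloor X\rfloor)+D/2$. Conversely, $H(\lfloor X\rfloor\mid X+G)\le H(\lfloor X+G\rfloor-\lfloor X\rfloor)$, the entropy of an integer vector with bounded second moment.
\item For independent $U,U'$, we have $\cI_n(U+U')-\cI_n(U')=I(U;U+U'+A^nG)$.
\item For $n\ge n'$, the difference $\cI_n(U)-\cI_{n'}(U)$ lies in $[0,(n-n')\chi(E)]$, because $A^{n'}G$ has the law of $A^nG$ plus an independent Gaussian. For the same reason, conditioning on a variable $T$ lowers it on average by $I(T;U+A^nG)-I(T;U+A^{n'}G)\ge0$.
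\end{enumerate}
We also use freely that moving $U$ by $A^nv$, with $v$ bounded, leaves only $O(1)$ possibilities for its cell at level $n$.

A \emph{discounted sum} is $Y=\sum_{j\ge0}A^j\eta_j$, with $\eta_j$ i.i.d.\ and bounded. We write $Y=Y_n+A^nY'$, where $Y_n$ is the sum over $j<n$ and $Y'$ is a copy of $Y$ independent of $Y_n$. Set $L(Y)=I(\eta_0;Y)$. By (E3),
\[
\cI_j(Y)-\cI_{j-K}(Y)=I(Y_K;Y+A^jG).
\]
By data processing and lower semicontinuity, this increases to $I(Y_K;Y)$ as $j\to\infty$. The left-hand side is a sum of $K$ such differences with $K=1$. Hence
\begin{equation}\label{eq:L}
\cI_j(Y)-\cI_{j-K}(Y)\ \uparrow\ I(Y_K;Y)=K\,L(Y),\qquad \cI_n(Y)=nL(Y)+o(n).
\end{equation}

\subsection{Entropy at fine scales}

Let $Y$ be a discounted sum, and let $\mu_n$ be the law of $W_n=A^{-n}Y$. Since $W_{n+1}$ is a copy of $W_n$ plus an independent vector,
\[
\tau(v)\eqdef\lim_{n\to\infty}\TV(W_n+G+v,\ W_n+G)
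\]
is a nonincreasing limit. It is continuous, because $|\tau(v)-\tau(v')|\le\TV(G+v,G+v')$.

\begin{lemma}[\textbf{Invisible translations}]\label{lem:group}
The set $S=\{\tau=0\}$ is an $A$-invariant linear subspace. For $v\in S$ and $f\in L^1(E)$, we have $\norm{\mu_n*f*(\delta_v-\delta_0)}_1\to0$.
\end{lemma}

\begin{proof}
For $v\in S$, the functions $f$ with the stated property form a closed translation-invariant subspace of $L^1$ containing the Gaussian density. By Th.~\ref{thm:wiener}, it is all of $L^1$. So $S$ is the set of $v$ for which the property holds for every $f$. This is a closed subgroup of $E$, and $AS=S$ because $\mu_{n+1}$ is the image of $\mu_n$ by $A^{-1}$. The identity component $S_0$ of $S$ is a linear subspace, it is open in $S$, and $AS_0=S_0$. If $v\in S$, then $A^nv\to0$, so $A^nv\in S_0$ for large $n$. Hence $v\in S_0$.
\end{proof}

\begin{proposition}[\textbf{Entropy at fine scales}]\label{prop:inverse}
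For every discounted sum $Y$, there is an $A$-invariant subspace $S$ such that, if $P$ is the orthogonal projection onto $S^\perp$, then for every integer $Q\ge1$,
\[
L(Y)\ge\chi(S)+\limsup_{n\to\infty}\tfrac1n\,\cI_{Qn}(PY_n).
\]
\end{proposition}

\begin{proof}
Let $S$ first be the subspace of Lemma~\ref{lem:group}, and write $L=L(Y)$. Note that $P$ commutes with $A$, so $PY$ is a discounted sum in $S^\perp$.

\paragraph{Step 1: $L\ge\chi(S)+L(PY)$.} Fix $K$ and let $G_0=A^KG$. Let $G_1\in S$ and $G_2\in S^\perp$ be independent centered Gaussians whose covariances are the restrictions of $\Id-A^{2K}$. Then $G_0+G_1+G_2$ is standard. By~\eqref{eq:L},
\begin{align*}
KL&\ge\cI_K(W_n)-\cI_0(W_n)\\
&=K\chi(E)-I(G_1;W_n+G_0+G_1)-I(G_2;W_n+G_0+G_1+G_2).
\end{align*}

The first mutual information tends to $0$ as $n\to\infty$. To see this, fix $v\in S$ and consider the likelihood ratio of $W_n+G_0+v$ with respect to $W_n+G_0$. Its $L^1$ distance to $1$ tends to $0$ by Lemma~\ref{lem:group}, and its $L^2$ norm is bounded by data processing. So the corresponding Kullback--Leibler divergence tends to $0$. This divergence is at most $\frac12\norm{A^{-K}v}^2$, and its average over $v=G_1$ bounds the mutual information. We conclude by dominated convergence.

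The second mutual information is at most its value for $n=0$, which is
\[
\cI_0(Y)+h(G)-h(Y+G_0+G_1).
\]
The component of $G_0+G_1$ in $S$ is standard and independent of $(Y,PG_0)$. The chain rule thus gives
\[
h(Y+G_0+G_1)\ge\cI_K(PY)+h(G)-K\chi(S^\perp).
\]
Altogether, $KL\ge K\chi(S)+\cI_K(PY)-\cI_0(Y)$. We divide by $K$ and let $K\to\infty$.

\paragraph{Step 2: if $S=\{0\}$, then $\cI_{Qn}(Y_n)\le nL+o(n)$.} Let $U=A^{-n}Y_n$, so that $W_n=U+Y'$. For $j\ge K$, set $\Delta=\cI_j-\cI_{j-K}$, $X=A^{-j}U$ and $T=\lfloor X\rfloor$. Let $X'$ be a conditionally independent copy of $X$ given $T$. By~\eqref{eq:L}, $\Delta(U+Y')\le KL$. Conditioning on $T$ by (E4), and then using (E3), we get
\begin{align*}
KL-\Delta(Y)&\ge I(X;X+A^{-j}Y'+G\mid T)-I(X;X+A^{-j}Y'+A^{-K}G\mid T)\\
&\ge\tfrac12\,\EE\,\tau(X-X')^2-D\norm{A}^{2K}.
\end{align*}
For the first term we used Pinsker's inequality, the triangle inequality, and the fact that $\tau$ is a nonincreasing limit. For the second we used data processing and (E1).

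The left-hand side does not depend on $n$, and tends to $0$ as $j\to\infty$. Since $K$ is arbitrary, $\sup_n\EE\,\tau(X-X')^2\to0$ as $j\to\infty$. Now $\norm{X-X'}\le\sqrt D$, and $\tau$ is continuous and vanishes only at $0$. Therefore $\varepsilon_j\eqdef\sup_n\EE\norm{X-X'}^2\to0$. By (E1) and (E2), for every $K$, all $j\ge j_0(K)$ and all $n$,
\[
\cI_{j+K}(U)=I(X;X+A^KG)\le H(T)+\norm{A^{-K}}^2\varepsilon_j\le\cI_j(U)+c_D+1 .
\]
We sum these inequalities, and use (E4) for the first $j_0(K)$ levels:
\[
\cI_{Qn}(Y_n)=\cI_{(Q-1)n}(U)\le\cI_0(U)+Qn\,\frac{c_D+1}{K}+O_K(1).
\]
Finally, $\cI_0(U)=\cI_n(Y_n)\le\cI_n(Y)=nL+o(n)$, and $K$ is arbitrary.

\paragraph{Step 3.} We argue by induction on $D$, the case $D=0$ being trivial. If $S=\{0\}$, Step 2 concludes. Otherwise the induction hypothesis for $PY$ provides a subspace $S'\subset S^\perp$, and Step 1 shows that $S\oplus S'$ works for $Y$.
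\end{proof}

\subsection{One exceptional set for all subspaces}

From now on, $\xi_j=\Psi(x_{t-j})$ for $j\in\NN=\{0,1,\dots\}$. A \emph{periodic set} $J\subset\NN$ is a nonempty union of residue classes modulo some integer, and $\theta_J$ is its density. Let $J_n=J\cap[0,n)$. For a subspace $V\subset\RR^m$, $\rho\in(0,1)$ and $C>0$, consider
\[
O_n(C)\eqdef\Big\lfloor e^{Cn}\,P_{V^\perp}\sum_{j\in J_n}\rho^{\,j}\xi_j\Big\rfloor .
\]
We say that $\rho$ is \emph{separating} if, for every periodic $J$ and every $V$,
\begin{equation}\label{eq:sep}
\sup_{C}\ \liminf_{n\to\infty}\tfrac1nH(O_n(C))\ge\theta_J\,H_{\dim V}.
\end{equation}
We define $\cE$ as the set of $\lambda$ such that $1-\lambda$ is not separating.

\begin{proposition}[\textbf{Separation}]\label{prop:sep}
The set $\cE$ has Hausdorff dimension zero.
\end{proposition}

\begin{proof}
Since $H_m=0$, we only consider $\dim V=r<m$. Fix $r$, $J$, an integer $N\geq1$ and a rational $\delta>0$. There are countably many such choices.

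We generate $\xi_j$ by drawing a list $\mathcal L_j$ of $N$ independent copies of $\Psi(x)$ and picking one entry uniformly, independently over $j$. Call a list \emph{good} if every nonzero minor of order $r+1$ of every matrix whose columns are differences of its entries has modulus at least $\delta$. For $j\in J_n$, let $\mathcal Q_j$ be the set of vector polynomials
\[
Q(z)=\sum_{i\in J_n,\ i\ge j}z^{i-j}(b_i-b_i'),\qquad b_i,b'_i\in\mathcal L_i .
\]
Let $\mathcal F_n$ be the set of minors $f(z)$ of order $r+1$ of the matrices with $r+1$ columns in a common $\mathcal Q_j$, keeping only those with $|f(0)|\ge\delta$. Then
\[
|\mathcal F_n|\le n2^mN^{2mn},\qquad |f(z)|\le\big(2M/(1-|z|)\big)^{r+1}\quad\text{for }|z|<1 .
\]
Let $\beta_{n,C}(\rho)$ be the probability, over the lists, that $|f(\rho)|\le e^{-Cn}$ for some $f\in\mathcal F_n$. None of these objects depends on $V$.

\paragraph{Step 1.} We show that, for $\rho$ outside a set of dimension zero, $\beta_{n,C}(\rho)\to0$ for some integer $C$. The set where this fails is Borel. If it had positive dimension, Th.~\ref{thm:frostman} would give a probability measure $\sigma$ on it, supported in some $[0,\varrho]$ with $\varrho<1$, that gives mass $O(\ell^{s})$ to intervals of length $\ell$, with $s>0$.

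Take $\varrho<\varrho'<\varrho''<1$ and $f\in\mathcal F_n$. By Jensen's formula, $f$ has at most $K$ zeros $z_i$ in $|z|\le\varrho'$, where $K\ge1$ depends neither on $n$ nor on the lists. The function $g=f/\prod_i(z-z_i)$ is uniformly bounded on $|z|\le\varrho''$, has no zero in $|z|\le\varrho'$, and satisfies $|g(0)|\ge\delta$. By Harnack's inequality, $|g|$ is uniformly bounded below on $[0,\varrho]$. So $\{|f|\le e^{-Cn}\}\cap[0,\varrho]$ is covered by $K$ intervals of length $O(e^{-Cn/K})$, and
\[
\int\beta_{n,C}\,d\sigma=O\big(nN^{2mn}e^{-sCn/K}\big).
\]
This is summable for large $C$. Thus $\beta_{n,C}\to0$ $\sigma$-almost everywhere, a contradiction.

\paragraph{Step 2.} Fix such $\rho$ and $C$, a subspace $V$ of dimension $r$, and $C'>C+\log(1/\rho)$. Condition on lists for which $|f(\rho)|>e^{-Cn}$ for all $f\in\mathcal F_n$. Define
\[
V_j=\mathrm{span}\{Q(0):Q\in\mathcal Q_j,\ \mathrm{dist}(Q(\rho),V)\le\epsilon_n\},\qquad \epsilon_n=\sqrt m\,e^{-C'n}\rho^{-n}.
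\]
If $\mathcal L_j$ is good and $n$ is large, then $\dim V_j\le r$. Otherwise, $r+1$ of these polynomials would have independent values at $0$. These values are differences of entries of $\mathcal L_j$, so one of the minors $f$ would belong to $\mathcal F_n$. At $z=\rho$, its $r+1$ columns are bounded and within $\epsilon_n$ of a space of dimension $r$. Hence $|f(\rho)|=O(\epsilon_n)<e^{-Cn}$, which is excluded.

Suppose that two selections from the lists give the same $O_n(C')$ and agree before index $j$. Their sums differ by $\rho^{\,j}Q(\rho)$, with $Q\in\mathcal Q_j$ and $\mathrm{dist}(Q(\rho),V)\le\epsilon_n$. So their $j$-th entries agree modulo $V_j$. In other words, given the lists, $\xi_j$ modulo $V_j$ is a function of $O_n(C')$ and $(\xi_i)_{i\in J_j}$.

Write $H_r(\nu)$ for the quantity $H_r$ associated with a law $\nu$ on $\RR^m$, and $\hat\nu_j$ for the empirical law of $\mathcal L_j$. Given the lists, the $\xi_j$ are independent. By the chain rule, the entropy of $O_n(C')$ is then at least the sum of $H_r(\hat\nu_j)$ over the good lists with $j\in J_n$. Averaging over the lists gives
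\[
H(O_n(C'))\ge|J_n|\Big(\EE\big[H_r(\hat\nu_0)\mathbf 1_{\mathcal L_0\text{ good}}\big]-\beta_{n,C}(\rho)\log N\Big).
\]
Let $n\to\infty$, and then $\delta\to0$, so that the probability of being good tends to $1$. The left-hand side of~\eqref{eq:sep} is thus at least $\theta_J\EE H_r(\hat\nu_0)$. As $N\to\infty$, $\hat\nu_0$ converges weakly to the law of $\Psi(x)$, almost surely. Since $H_r$ is lower semicontinuous (App.~\ref{app:unique}), Fatou's lemma gives~\eqref{eq:sep}.
\end{proof}

\subsection{Leakage and recall (Thm.~\ref{thm:recall})}

We now take $E=(\RR^m)^k$, $A=\mathrm{diag}(\rho_1\Id,\dots,\rho_k\Id)$ and $\eta_j=(\xi_j,\dots,\xi_j)$. Then $Y$ is $Z_t$ up to a rescaling of its blocks. Let $Y^J$ and $Y^J_n$ be the sums restricted to $J$ and $J_n$. Assuming that all $\rho_i$ are separating, we claim that
\begin{equation}\label{eq:lower}
H([Y^J]_n)\ge n\min_r(\theta_JH_r+\chi r)-o(n).
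\end{equation}
If $J$ has period $q$, then $Y^J$ is a discounted sum for $A^q$, and we apply Prop.~\ref{prop:inverse} to it. Since the $\rho_i$ are distinct, the invariant subspace has the form $S=V_1\times\dots\times V_k$. Choose $i$ so that $r=\dim V_i$ is minimal. Then $-\log\det(A^q|_S)\ge q\chi r$. The $i$-th block of $PY^J_{qn}$ is $P_{V_i^\perp}\sum_{j\in J_{qn}}\rho_i^{\,j}\xi_j$. So, when $\rho_i^{-Q}\ge e^C$, (E2) gives
\[
\cI_{Qqn}(PY^J_{qn})\ge H(O_{qn}(C))-O(1),
\]
where $O_{qn}$ is formed with $\rho_i$ and $V_i$. Together with~\eqref{eq:L} and~\eqref{eq:sep}, this proves~\eqref{eq:lower} along multiples of $q$, and hence for all $n$ by (E4).

Next, let $V$ minimize $\Phi$ and let $r=\dim V$. A bar denotes the component in $V^\perp$ or $(V^\perp)^k$, and a dot the component in $V$ or $V^k$. Thus $\bar\xi_j$ is the $j$-th label, and $H(\bar\xi_0)=H_r<\infty$. Since the labels determine $\bar Y^J_n$,
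\begin{equation}\label{eq:upper}
H([Y^J]_n)\le n\theta_JH_r+H\big([\dot Y^J_n]_n\mid(\bar\xi_j)_{j\in J_n}\big)+O(1).
\end{equation}
A bounded subset of $V^k$ meets $O(e^{n\chi r})$ cells of level $n$, so the last entropy is at most $n\chi r+O(1)$. Taking $J=\NN$ in~\eqref{eq:lower} and~\eqref{eq:upper} yields $L(Y)=\Phi^\star$. The last $n$ samples affect $Y$ only through $Y_n$, so (i) follows from~\eqref{eq:L}.

The same count of cells gives $H([Y]_n)\le H([\bar Y]_n)+n\chi r+O(1)$. Hence
\[
I(\bar\xi_0;\bar Y)=L(\bar Y)\ge\Phi^\star-\chi r=H(\bar\xi_0),
\]
and $\bar\xi_0$ is a function of $\bar Y$. Applying the same function to $A^{-1}(\bar Y-\bar\eta_0)$ gives $\bar\xi_1$, and so on. This proves (ii).

Finally, the first $n$ labels have entropy $nH_r$ and determine $[\bar Y]_n$ up to $O(1)$ possibilities, while $H([\bar Y]_n)=nH_r+o(n)$. Their entropy given $[\bar Y]_n$ is therefore $o(n)$. As $\widetilde Z_n$ also determines $[\bar Y]_n$ up to $O(1)$ possibilities, (iii) follows.\qed

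\subsection{Exponential forgetting (Thm.~\ref{thm:forget})}

Assume that the $\rho_i$ are separating, that $\chi$ is not critical, and that Th.~\ref{thm:solomyak} applies to $(\rho_1^q,\dots,\rho_k^q)$ for every $q\ge1$. This excludes a null set. We keep the notation above, with $V=V^\star$. If $r=0$, then~\eqref{eq:forget} and the claim on the conditional density are trivial, so we assume $r\ge1$ in the three lemmas below.

Since $\chi$ is not critical, there is $\theta_0<1$ such that $r$ still minimizes $s\mapsto\theta H_s+\chi s$ for all $\theta\in(\theta_0,1]$. Let $\mu^J$ be the conditional law of $\dot Y^J$ given the labels. It is a random measure on $V^k$ that depends only on the labels indexed by $J$.

\begin{lemma}[\textbf{Small balls}]\label{lem:balls}
Let $\theta_J>\theta_0$ and $\varepsilon\in(0,1)$. There are a $\sigma$-field $\cG$ with $\sigma(\bar\xi_j,j\in J)\subset\cG\subset\sigma(\xi_j,j\in J)$, a $\cG$-measurable $\Gamma\ge1$, and $\beta\in(0,\frac12]$ with $\EE\Gamma^\beta<\infty$, such that
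\[
\PP\big(\norm{\dot Y^J-y}\le s\mid\cG\big)\le\Gamma s^{kr-\varepsilon}\qquad\text{for all }y\in V^k,\ 0<s\le1 .
\]
\end{lemma}

\begin{proof}
Let $n$ be a large multiple of the period of $J$. Write $\dot Y^J=\sum_{b\ge0}A^{bn}B_b$, where the $B_b$ are independent copies of $\dot Y^J_n$, and let $w_b$ be the labels of the samples used in $B_b$. By~\eqref{eq:lower} and~\eqref{eq:upper},
\[
H([B_b]_n\mid w_b)=n\chi r+o(n).
\]
Let $P_b$ be the probability, given $w_b$, of the cell that contains $B_b$, and let $T_b=\lfloor-\log P_b\rfloor$. This is a nonnegative integer with mean $n\chi r+o(n)$, so $H(T_b)=O(\log n)$. Let $\kappa_b$ be the largest probability of a cell given $(w_b,T_b)$. On $\{T_b=i\}$ we have $\kappa_b\le e^{-i}/\PP(T_b=i\mid w_b)$. Therefore
\[
\EE\log\kappa_b\le-\EE T_b+H(T_b)=-n\chi r+o(n).
\]
Moreover $\log\kappa_b$ is bounded, since only finitely many cells occur.

Let $\cG$ be generated by all the $(w_b,T_b)$. Given $\cG$, the $B_b$ are still independent. Let $\mathcal B$ be the unit ball of $V^k$. If $\dot Y^J\in y+A^{ln}\mathcal B$, then each $B_b$ with $b<l$ lies in a translate of $R_0A^n\mathcal B$ determined by $y,B_0,\dots,B_{b-1}$, where $R_0$ is a constant. Such a translate meets at most $C_0$ cells, with $C_0$ independent of $n$. Hence
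\[
\PP(\dot Y^J\in y+A^{ln}\mathcal B\mid\cG)\le\prod_{b<l}C_0\kappa_b .
\]
Fix $n$ so large that $u_b=\log(C_0\kappa_b)+n\chi r+n\varepsilon\log\norm A$ has negative mean, and set $\Gamma_0=\sup_{l\ge0}\exp(\sum_{b<l}u_b)$. For small $\beta>0$ we have $\EE e^{\beta u_0}<1$, so $\EE\Gamma_0^\beta\le\sum_l(\EE e^{\beta u_0})^l<\infty$.

Given $s$, let $l$ be the least integer with $\norm A^{ln}\le s$. A ball of radius $s$ in $V^k$ is covered by $O(s^{kr}e^{ln\chi r})$ translates of $A^{ln}\mathcal B$. Its probability is thus $O(\Gamma_0s^{kr}\norm A^{-ln\varepsilon})=O(\Gamma_0s^{kr-\varepsilon})$.
\end{proof}

\begin{lemma}[\textbf{Average Fourier decay}]\label{lem:fourier}
If $J=a+q\NN$ is a residue class, there are $\gamma\in(0,1)$ and $C$ such that $\EE|\widehat{\mu^J}(u)|^2\le C(1+\norm u)^{-\gamma}$ for all $u\in V^k$.
\end{lemma}

\begin{proof}
Let $\zeta\in V$ be the difference of two copies of $\xi_0$ that are conditionally independent given the label. Let $V'\subset V$ be the span of its support. The $V'$-label is a function of the $V$-label, so the minimality of $\Phi(V)$ forces $V'=V$. By compactness, $\EE|\langle e,\zeta\rangle|$ is bounded below over unit vectors $e\in V$.

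For $u=(u_1,\dots,u_k)$, set $s_i=\rho_i^a\langle u_i,\zeta\rangle$. Since $\zeta$ is bounded, concavity of the logarithm gives $\EE\log(1+\norm s)\ge c_1\log(1+\norm u)-C_1$, with $c_1>0$. By independence,
\[
\EE|\widehat{\mu^J}(u)|^2=\prod_{b\ge0}\EE\cos\Big(2\pi\sum_i\rho_i^{qb}s_i\Big)
\le\exp\Big(-\EE\sum_{b\ge0}\Big[1-\cos\Big(2\pi\sum_i\rho_i^{qb}s_i\Big)\Big]\Big),
\]
where we used that each factor is nonnegative. We conclude by~\eqref{eq:solomyak}.
\end{proof}

\begin{lemma}[\textbf{Smoothness given the labels}]\label{lem:smooth}
If $\theta_J>\theta_0$, then $\mu^J$ almost surely has a density on $V^k$, and there are $c,C>0$ such that, for all $s>0$,
\[
\EE\sup_{v\in V^k,\ \norm v\le s}\TV(\mu^J*\delta_v,\mu^J)\le Cs^c .
\]
\end{lemma}

\begin{proof}
Split $J$ into a residue class $J_2$ of large modulus and a periodic set $J_1$ with $\theta_{J_1}>\theta_0$. Take $\gamma$ from Lemma~\ref{lem:fourier} for $J_2$. Apply Lemma~\ref{lem:balls} to $J_1$ with $\varepsilon=\gamma/4$, and let $\mu'$ be the law of $\dot Y^{J_1}$ given $\cG$. Its energy of order $kr-\gamma/2$ is $O(\Gamma)$, so Th.~\ref{thm:frostman} gives $\int|\widehat{\mu'}(u)|^2\norm u^{-\gamma/2}du=O(\Gamma)$. Since $\mu^{J_2}$ is independent of $\cG$, the variable
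\[
\Theta=\int_{V^k}|\widehat{\mu'}(u)|^2\,|\widehat{\mu^{J_2}}(u)|^2\,(1+\norm u)^{\gamma/2}du
\]
satisfies $\EE[\Theta\mid\cG]=O(\Gamma)$. By Jensen's inequality, $\EE\Theta^\beta<\infty$.

By Plancherel's theorem, $\mu'*\mu^{J_2}$ has a density $f$ with $\norm{f(\cdot-v)-f}_2^2=O(\norm v^{\gamma/2}\Theta)$. Its support lies in a fixed ball. Hence the total variation between $f$ and its translate is $O(\min\{1,(\norm v^{\gamma/2}\Theta)^{1/2}\})$, which is $O((\norm v^{\gamma/2}\Theta)^\beta)$. Finally, $\mu^J$ is the conditional expectation of $\mu'*\mu^{J_2}$ given the labels, and total variation is convex.
\end{proof}

\begin{proof}[Proof of Th.~\ref{thm:forget}]
Choose $q$ with $1-l/q>\theta_0$, and let $J$ be the complement of the residue classes modulo $q$ of $t-s_1,\dots,t-s_l$. Only finitely many sets $J$ arise in this way.

Draw $\mathbf x^*$ from the law of $\mathbf x$ given its labels, conditionally independently of everything else. Let $Y^*$ be the sum computed with $\mathbf x^*$ in place of $\mathbf x$. Then $v=Y^*-Y$ lies in $V^k$, and $\norm v=O(\norm A^n)$. Condition on $\mathbf x^*$, on all the labels, and on the samples whose age is not in $J$. Now $v$ is fixed, and $Y$ is distributed as a translate of $\mu^J$. By Lemma~\ref{lem:smooth},
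\[
\TV\big((\mathbf x,Y),(\mathbf x,Y^*)\big)\le Ce^{-cn}.
\]
The modified stream has the same law as the original one, so $Y^*$ has the law of $Y$ and determines the labels by Th.~\ref{thm:recall}(ii). It follows that the law of $\mathbf x$ given $Y^*$ is its law given its labels. The left-hand side above is therefore that of~\eqref{eq:forget}.

The conditional density is Lemma~\ref{lem:smooth} with $J=\NN$. The last condition of the theorem says that $V^\star=\RR^m$, in which case $Z_t$ has a density. If instead $r<m$, then $H_r+\varepsilon<\chi(m-r)$ for some $\varepsilon>0$. With probability tending to $1$, the first $n$ labels lie in a set of $e^{n(H_r+\varepsilon)}$ words. This confines $\bar Y$ to a subset of $(V^\perp)^k$ of volume $O(e^{n(H_r+\varepsilon-\chi(m-r))})\to0$, so $Z_t$ has no density.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Prop.~\ref{prop:unique}}\label{app:unique}

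Since $H(X)=I(X;X)$, entropy is weakly lower semicontinuous (Th.~\ref{thm:lsc}). So the entropy of the projection of a law $\nu$ onto $V^\perp$ is jointly lower semicontinuous in $(\nu,V)$. By compactness of the Grassmannian, $H_r(\nu)$ is attained and is lower semicontinuous in $\nu$. The critical values are the corners of a concave piecewise linear function with slopes in $\{0,\dots,m\}$, so there are at most $m$.

Let $V$ and $W$ minimize $\Phi$. The $(V\cap W)$-label carries the same information as the pair of the $V$- and $W$-labels, and the $(V+W)$-label is a function of each of them. Submodularity of entropy gives $\Phi(V\cap W)+\Phi(V+W)\le\Phi(V)+\Phi(W)$, so $V+W$ is a minimizer. If $\chi$ is not critical, all minimizers have the same dimension, and $V=W$.\qed

\subsection{Proof of Thm.~\ref{thm:finite}}

Let $\mathbf\Psi$ be the $m\times N$ matrix with columns $\Psi(a_i)$. We use the following property.
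\begin{quote}
(D) There is $\kappa$ such that, for all $s\le m$, $R\ge2$ and linearly independent $w_1,\dots,w_s\in\ZZ^N$ of norm at most $R$, some minor of order $s$ of $\mathbf\Psi[w_1,\dots,w_s]$ has modulus at least $R^{-\kappa}$.
\end{quote}
It is obvious for histograms. For random features, the Cauchy--Binet formula writes the minor on the first $s$ rows as $\sum_In_Ig_I$. Here the $n_I$ are integers, not all zero and bounded by $R^s$, and the $g_I$ are the minors of the first $s$ rows of $\mathbf\Psi$. As functions on $\Omega^s$, the $g_I$ are analytic and linearly independent, being antisymmetrized products of independent functions. By Th.~\ref{thm:KM}, (D) holds almost surely.

\paragraph{Proof of (i).} Let $\dim V=r<m$. If the $V$-label has $c$ classes, then $N-c$ independent vectors of the form $e_i-e_{i'}$ are mapped into $V$, so (D) gives $c\ge N-r$. In any partition with at least $N-r$ classes, any $i\le N-r$ classes contain at most $r+i$ symbols. Its probability vector is thus majorized by $(p_1+\dots+p_{r+1},p_{r+2},\dots,p_N)$, and has at least the entropy of this vector. Equality holds for the span of the $\Psi(a_i)-\Psi(a_1)$, $i\le r+1$, which has dimension $r$ by (D). For $r\ge\bar r$, some subspace of dimension $r$ contains all the differences, so $H_r=0$.

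\paragraph{Proof of (ii).} Let $\rho=u/v$ in lowest terms, and let $p$ be a prime factor of $v$. We check~\eqref{eq:sep} for $\dim V=r<\bar r$. To two words $(a_{i_j})_{j\in J_n}$ and $(a_{i'_j})_{j\in J_n}$ that give the same $O_n(C)$, associate
\[
w=\sum_{j\in J_n}u^jv^{n-j}(e_{i_j}-e_{i'_j})\in\ZZ^N .
\]
Then $\norm w\le2nv^n$ and $\mathrm{dist}(\mathbf\Psi w,V)\le\sqrt m\,v^ne^{-Cn}$. For $r+1$ such vectors, all minors of order $r+1$ of their images are at most $e^{O(n)-Cn}$. By (D), when $C$ and $n$ are large, all these $w$ span a subspace $W\subset\mathbb Q^N$ of dimension at most $r$.

The reduction $W_0$ of the lattice $W\cap\ZZ^N$ modulo $p$ also has dimension at most $r$. So the equivalence relation defined by $e_i-e_{i'}\in W_0$ has at least $N-r$ classes. By the majorization above, the class of a sample has entropy at least $H_r$.

If the two words agree at all indices larger than $j$, then $w/v^{n-j}$ belongs to $W\cap\ZZ^N$ and is congruent to $u^j(e_{i_j}-e_{i'_j})$ modulo $p$. Since $p$ does not divide $u$, the symbols at index $j$ are equivalent. Thus the class of the $j$-th symbol is a function of $O_n(C)$ and the symbols of larger index. The chain rule, in decreasing order of $j$, gives $H(O_n(C))\ge|J_n|H_r$.\qed

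\subsection{Proof of Cor.~\ref{cor}}

Under either assumption in (i), a minimizing $r$ satisfies $r<m$ and $r\le N-1$. Take the minimizer $V$ that merges exactly $a_1,\dots,a_{r+1}$. Suppose that $r\ge1$ and that $a_i$ is one of these symbols. Merging only the other $r$ lowers the dimension by one and raises the entropy by at most $H(p_i,1-p_i)<\chi$, which contradicts minimality. So $a_i$ has its own label, and Th.~\ref{thm:recall}(ii) applies.

For (ii), the function $r\mapsto\log N-\frac{r+1}N\log(r+1)+\chi r$ is concave. It equals $H_r+\chi r$ for $r<\bar r$, and is at least $\chi\bar r$ at $r=\bar r$. Hence $\Phi^\star=\min(\log N,\chi\bar r)$. If $\log N\le\chi\bar r$, then $V=\{0\}$ is a minimizer and the past is determined. Otherwise $I(x_t;Z_t)<H(x_t)$.\qed

\section{Third-party technical results}

This appendix states the outside results on which the proofs rely.

\begin{theorem}[\textbf{Lower semicontinuity (\cite{PW}, Ch.~4)}]\label{thm:lsc}
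If $(X_n,Y_n)$ converges in law to $(X,Y)$, then $I(X;Y)\le\liminf_nI(X_n;Y_n)$.
\end{theorem}

\begin{theorem}[\textbf{Wiener's theorem (\cite{Rud}, Ch.~9)}]\label{thm:wiener}
If the Fourier transform of $f\in L^1(\RR^D)$ vanishes nowhere, the translates of $f$ span a dense subspace of $L^1(\RR^D)$.
\end{theorem}

\begin{theorem}[\textbf{Frostman's lemma and energies (\cite{Mat}, Ch.~2--3)}]\label{thm:frostman}
A Borel set of Hausdorff dimension larger than $s>0$ has a compact subset carrying a probability measure that gives mass $O(\ell^s)$ to balls of radius $\ell$. For a compactly supported probability measure $\mu$ on $\RR^D$ and $0<s<D$, the energy of order $s$ satisfies
\[
\iint\norm{y-y'}^{-s}\,d\mu(y)\,d\mu(y')=c(D,s)\int|\hat\mu(u)|^2\norm u^{s-D}du .
\]
\end{theorem}

\begin{theorem}[\textbf{Fourier decay (\cite{Sol1}, Th.~1.2, special case)}]\label{thm:solomyak}
Let $\epsilon_b$ be i.i.d.\ Bernoulli variables with parameter $1/3$. For almost every $\varrho\in(0,1)^k$, the Fourier transform of the law of $\sum_{b\ge0}\epsilon_b(\varrho_1^b,\dots,\varrho_k^b)$ is $O(\norm s^{-\alpha})$ for some $\alpha>0$.
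\end{theorem}

The squared modulus of this transform is $\prod_b(1-\frac49y_b)$, where $y_b=1-\cos(2\pi\sum_i\varrho_i^bs_i)$. Since $1-\frac49y\ge e^{-4y}$ on $[0,2]$, there are $c,C>0$ such that
\begin{equation}\label{eq:solomyak}
\sum_{b\ge0}\Big[1-\cos\Big(2\pi\sum_i\varrho_i^bs_i\Big)\Big]\ge c\log(1+\norm s)-C\qquad\text{for all }s\in\RR^k .
\end{equation}

\begin{theorem}[\textbf{Diophantine approximation on manifolds (\cite{KM})}]\label{thm:KM}
Let $g_1,\dots,g_s$ be real-analytic and linearly independent on a connected open set. For almost every point $\omega$ there are $c,\kappa>0$ such that $|\sum_in_ig_i(\omega)|\ge c\norm n^{-\kappa}$ for all nonzero $n\in\ZZ^s$.
\end{theorem}

This follows from the extremality of the nondegenerate map $(g_2/g_1,\dots,g_s/g_1)$, which is proved in~\cite{KM}.

\end{document}
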